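# A Short Proof of Risk Dominant Selection under Valuation Updating in Symmetric 2×2 Coordination Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujiyama (2007) considered two players who repeat a symmetric 2×2 coordination game with integer payoffs, in which one equilibrium is Pareto efficient and the other is strictly risk dominant. Apart from independent trembles of probability $\varepsilon$, each player takes the action with the higher valuation. He then moves the valuation of the action taken one unit toward the payoff received. Fujiyama's theorem says that the risk dominant outcome is selected in the long run from every initial state. We give a short proof that uses no cost trees and no division into cases by payoffs. It removes the idle periods of the process and balances probability flows across the level sets of one function. It also shows that a single state has stationary probability $1-O(\varepsilon)$.

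JEL classification: C72, D83

Keywords: Coordination game, Risk dominance, Stochastic stability, Valuation of action

## 1 Introduction

A player who knows little about a game can still keep a score for each action and use the one that scores better. Fujiyama (2007) studied such players in a symmetric 2×2 coordination game. Their scores, called valuations, are integers that move in unit steps toward realized payoffs. His main theorem states that rare trembles select the risk dominant equilibrium rather than the efficient one. The aspiration models of Pazgal (1997), Karandikar et al. (1998) and Kim (1999), by contrast, favor efficiency under suitable conditions.

This paper gives a simpler proof of that theorem. The only earlier proof we know is the original one, which follows the tree method of Kandori et al. (1993) and Young (1993). For each of two orderings of the payoffs, it analyzes the untrembled process on nine regions, constructs two spanning trees and compares their costs. A further argument admits arbitrary initial valuations.

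Two observations replace most of this work. First, if ties are broken so that the players miscoordinate, one short argument describes untrembled play for every ordering of the payoffs. Second, once idle periods are removed, one integer-valued function measures how hard it is to leave the risk dominant outcome. Table 1 compares the proofs.

| | Fujiyama (2007) | This paper |
|---|---|---|
| Payoff orderings | Two, treated separately | Treated together |
| Untrembled play | Nine regions, with sub-cases | One tie-breaking rule |
| Selection | Four cost trees and Young's theorem | One flow inequality, proved here |
| Conclusion | A set of states has mass tending to 1 | One of these states has mass $1-O(\varepsilon)$ |

Table 1: The two proofs

Several ingredients are borrowed. The paths in our Lemma 1 come from Fujiyama (2007, Claims 1, 2, 4 and 5, and Step 3 of Lemmas 1 and 3), and we verify them afresh. Weighing the difficulty of leaving a state against that of returning to it, with a discount for intermediate rest points, is the idea of Ellison (2000). Rescaling time is a standard device, applied to perturbed chains by Wicks and Greenwald (2005) and Betz and Le Roux (2016). The balance of flows across a cut is classical (Kelly 1979). The only result we use without proof is the convergence theorem for finite Markov chains.

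Section 2 recalls the model and Section 3 states the results. Section 4 explains the argument, and Section 5 concludes. The complete proofs are in the Appendix.

## 2 The Model

Players $i=1,2$ repeat the following game.

| | $A$ | $B$ |
|---|---|---|
| $A$ | $a,a$ | $d,c$ |
| $B$ | $c,d$ | $b,b$ |

Write $\pi(X,Y)$ for the payoff from playing $X$ against $Y$. The payoffs are integers with

$$a>c,\qquad b>d,\qquad a\ge b,\qquad a-c<b-d. \tag{1}$$

These are Fujiyama's hypotheses: $(A,A)$ and $(B,B)$ are strict equilibria, the first is Pareto efficient, and the second is risk dominant. The last two inequalities give $c>d$.

Fix integers $L<d$ and $H>a$. A *state* is a list $s=[(v_A^1,v_B^1);(v_A^2,v_B^2)]$ of integer valuations in $[L,H]$. A player *prefers* an action if its valuation is strictly higher than that of the other action.

In each period a player selects the action he prefers. At a tie he selects $A$ with a fixed probability $p\in(0,1)$, and $B$ otherwise. With probability $\varepsilon$ he then trembles and plays the action he did not select. All these randomizations are independent. If player $i$ plays $X$ against $Y$, then

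$$v_X^i\ \longmapsto\ v_X^i+\operatorname{sign}\big(\pi(X,Y)-v_X^i\big), \tag{2}$$

and his other valuation is unchanged. This defines a Markov chain $P^\varepsilon$, called the *trembled process* if $0<\varepsilon<1$ and the *untrembled process* if $\varepsilon=0$.

## 3 Results

Let $C$ be the set of states with

$$d\le v_A^i\le a\quad\text{and}\quad v_B^i>d\qquad(i=1,2).$$

No action pair leads out of $C$, because $v_A^i$ moves toward $a$ or $d$, and $v_B^i$ moves toward $b$ or $c$.

For $\{X,Y\}=\{A,B\}$, an *$(X,X)$-PSS* (pure strategy state) is a state with $v_X^i=\pi(X,X)>v_Y^i$ for both players. "PSS" means a state of either kind. A PSS does not change unless someone trembles. Let $s^R$ be the set of $(B,B)$-PSSs, and put

$$z=[(d,b);(d,b)]\in s^R\cap C,\qquad G(s)=\sum_{i=1,2}(v_B^i-v_A^i).$$

All three statements below concern the model of Section 2, under (1).

**Proposition 1**

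From any $s\in C$, the untrembled process reaches a PSS with positive probability. If $G(s)\ge0$, it reaches a $(B,B)$-PSS with positive probability.

**Proposition 2**

There is a constant $K$, independent of $\varepsilon\in(0,1)$, such that every stationary distribution $\mu$ of $P^\varepsilon$ supported on $C$ satisfies $\mu(z)\ge1-K\varepsilon$.

**Theorem 1**

Let the initial valuations be arbitrary integers in $[L,H]$. For each $\varepsilon\in(0,1)$, the process $P^\varepsilon$ has a unique stationary distribution $\mu^\varepsilon$, and the following hold.

(1) $\mu^\varepsilon(z)\ge1-K\varepsilon$. In particular, $\lim_{\varepsilon\to0}\mu^\varepsilon(s^R)=1$, and $z$ is the only stochastically stable state, that is, the only state with positive limiting mass.

(2) For every initial distribution $\lambda$, we have $\lim_{t\to\infty}\lambda(P^\varepsilon)^t=\mu^\varepsilon$. Hence $\lim_{\varepsilon\to0}\lim_{t\to\infty}\lambda(P^\varepsilon)^t$ is the point mass at $z$.

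This contains both parts of Theorem 1 of Fujiyama (2007). The convergence asserted there is the iterated limit in part (2); see his Proposition A.1.

## 4 Informal Sketches of Proofs

For Proposition 1, only $(A,A)$ can raise a valuation of $A$. Either the players lock into $(A,A)$, or their valuations of $A$ fall until they give it up.

For Proposition 2, we skip the periods spent waiting at a PSS, so that a single tremble there costs nothing. Every state then leads to $z$ with at most $a-c-1$ costly moves. On the other hand, $B$ enjoys a margin of $b-d-1$ at $z$, and each unit of this margin takes a costly move to remove. The difference between the two counts is $(b-d)-(a-c)$, which is positive by risk dominance.

For Theorem 1, the state $z$ can be reached from everywhere, so the states outside $C$ are transient.

## 5 Concluding Remarks

The original proof treats the orderings $a>b>c>d$ and $a>c>b>d$. The proof here also covers $b=c$ and $a=b$.

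It also avoids finding a cheapest route from $z$ to an $(A,A)$-PSS, which is a delicate task. Step 1 of Lemma 2 in Fujiyama (2007) takes the least number of trembles on such a route to be $2(b-d)$. When $c<b$, however, one player's trembles can wear down the other's valuation of $B$. For $(a,b,c,d)=(12,11,4,2)$, start at $z$ and play $(A,A)$ twice, $(A,B)$ seven times, $(A,A)$ five times and $(B,A)$ four times. This needs $4+7+5+0=16<18$ trembles. It ends at $[(7,7);(5,4)]$, from which untrembled play can reach an $(A,A)$-PSS. Our Lemma 2 applies to every move, so it accounts for such routes automatically.

## Appendix

**Proof of Proposition 1:**

Let nobody tremble, and break all ties so that the two actions differ. Every finite initial part of this play has positive probability, and $(X,X)$ is played only when both players prefer $X$.

If $(A,A)$ ever occurs, it lowers neither $v_A^i$. It therefore repeats, and an $(A,A)$-PSS is reached.

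Suppose that it never occurs. A player who uses $A$ has $v_A^i\ge v_B^i>d$ and earns $d$, so $v_A^i$ falls by one. Nothing raises $v_A^i$, so this happens only finitely often. From then on both players prefer and play $B$, and a $(B,B)$-PSS is reached.

Finally, $G\ge0$ rules out $(A,A)$, and this inequality persists. Indeed, a miscoordinated period lowers one $v_A^i$ by exactly one and the opponent's $v_B^j$ by at most one. The pair $(B,B)$ is played only when $G\ge2$, and it lowers $G$ by at most two. □

**Proof of Proposition 2:**

We work on $C$. By taking $K\ge2$ we may assume $\varepsilon\le1/2$. All constants depend only on the payoffs and on $L$, $H$ and $p$.

Let $\theta=1-(1-\varepsilon)^2$ be the probability that someone trembles. Define a chain $Q$ that agrees with $P^\varepsilon$, except that at a PSS it is conditioned on at least one tremble. Put

$$\nu(s)=\begin{cases}\mu(s)&\text{if $s$ is a PSS,}\\ \mu(s)/\theta&\text{otherwise.}\end{cases}$$

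At a PSS, the row of $P^\varepsilon-I$ is $\theta$ times the row of $Q-I$. Hence $\theta\,\nu(Q-I)=\mu(P^\varepsilon-I)=0$. Thus $\nu Q=\nu$, and clearly $\nu\ge\mu$.

A *move* is an action pair played at a given state. A player *deviates* if he plays one action while preferring the other. Call a move *free* if nobody deviates, or if the state is a PSS and exactly one player deviates. Under $Q$, each free move has probability bounded away from zero, and every other move has probability at most $\varepsilon$. (At a PSS, a given single deviation has probability $(1-\varepsilon)/(2-\varepsilon)$, and the double deviation has probability $\varepsilon/(2-\varepsilon)$.) So any fixed path of free moves has probability bounded away from zero.

**Lemma 1:** From every state with $G\ge0$, a path of free moves leads to $z$. From every state, some path leading to $z$ has $Q$-probability at least a positive constant times $\varepsilon^{a-c-1}$.

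**Proof of Lemma 1:**

*Step 1:* At an $(X,X)$-PSS, let player $i$ alone deviate to $Y$. This move is free. It moves $v_Y^i$ toward $\pi(Y,X)<\pi(X,X)$, so he still prefers $X$. His opponent's valuation of $X$ changes by at most one, so the opponent does not prefer $Y$. Hence $(X,X)$ is now free, and it restores that valuation. We are again at an $(X,X)$-PSS, and the only change is the step of $v_Y^i$ toward $\pi(Y,X)$.

By repetition, free moves lead from every $(B,B)$-PSS to $z$, and from every $(A,A)$-PSS to $[(a,c);(a,c)]$. With Proposition 1, this proves the first assertion and reduces the second to the initial state $[(a,c);(a,c)]$.

*Step 2:* From that state, play $(A,B)$ for $a-c$ periods and then $(B,A)$ for $a-c$ periods. Since $d<c$, the two phases give

$$[(a,c);(a,c)]\ \longrightarrow\ [(c,c);(a,c)]\ \longrightarrow\ [(c,c);(c,c)].$$

The first move is free, the next $a-c-1$ moves have probability $\varepsilon(1-\varepsilon)$ each, and the second phase is free. The last state has $G=0$, so the first assertion completes the path. □

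Define the *margin* of a state by

$$h(s)=\min_{i=1,2}\Big(\min\{v_B^i,\ b-1\}-v_A^i\Big).$$

If $h\ge1$, both players prefer $B$, and in particular $G>0$.

**Lemma 2:** No move lowers $h$ by more than one. A free move from a state with $h\ge1$ does not lower $h$.

**Proof of Lemma 2:**

A move changes at most one valuation of each player, by at most one. This gives the first assertion. If $h\ge1$, a free move is either $(B,B)$ or a single deviation at a $(B,B)$-PSS. Neither raises any $v_A^i$. The former moves each $v_B^i$ toward $b$, and the latter leaves each $v_B^i\ge b-1$. So neither lowers $\min\{v_B^i,b-1\}$. □

For $U\subseteq C$, let $F(U)=\sum_{x\notin U,\ y\in U}\nu(x)Q(x,y)$ be the flow into $U$.

**Lemma 3:** If a path of $Q$-probability $q$ leads from $s\in U$ to a state outside $U$, then $q\,\nu(s)\le F(U)$.

**Proof of Lemma 3:**

Since $\nu Q=\nu$, the flow out of $U$ equals $F(U)$, and $\nu(x)Q(x,y)\le\nu(y)$ for all $x,y$. Let $x'\to y'$ be the first step of the path that leaves $U$. Applying the inequality to each earlier step gives $q\,\nu(s)\le\nu(x')Q(x',y')$. The right side is one term of the flow out of $U$. □

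We finish by applying Lemma 3 three times. Put $m=b-d-1$, so that $m\ge a-c\ge1$ by (1). On $C$ we have $h\le m$, and equality forces $v_A^1=v_A^2=d$. Thus $z$ is the only PSS with $h=m$.

*Step 1:* Let $U$ be the set of states that are not PSSs. Then $F(U)\le1$, because $\nu=\mu$ outside $U$. Proposition 1 gives a path of free moves out of $U$ from each of its states, so $\nu(U)=O(1)$. Therefore

$$\nu(C)=O(1),\qquad \mu(\text{not a PSS})=\theta\,\nu(U)=O(\varepsilon). \tag{3}$$

*Step 2:* For $0\le k<m$, the set $\{h\le k\}$ does not contain $z$. By Lemma 2, it can be entered only from a state with $h=k+1$, by a move that is not free. Hence

$$F(h\le k)=O(\varepsilon)\,\nu(h=k+1). \tag{4}$$

If $k\ge1$, every state with $h=k$ has a path of free moves to $z$, by Lemma 1. Lemma 3 then gives $\nu(h=k)=O(\varepsilon)\,\nu(h=k+1)$. Starting from $\nu(h=m)=O(1)$, we obtain

$$\nu(h=k)=O(\varepsilon^{m-k})\qquad(1\le k\le m). \tag{5}$$

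*Step 3:* By (4) and (5), $F(h\le0)=O(\varepsilon^m)$. The second assertion of Lemma 1 and Lemma 3 give

$$\nu(h\le0)=O\big(\varepsilon^{m-(a-c-1)}\big)=O\big(\varepsilon^{(b-d)-(a-c)}\big)=O(\varepsilon). \tag{6}$$

Every state other than $z$ either is not a PSS or has $h<m$. Since $\mu\le\nu$, the bounds (3), (5) and (6) yield $1-\mu(z)=O(\varepsilon)$. □

**Proof of Theorem 1:**

We use the convergence theorem for finite Markov chains in the following standard form. Suppose that a state $z$ is accessible from every state and has a positive one-step probability of returning to itself. Then there is a unique stationary distribution, it is supported on the states accessible from $z$, and the distribution at time $t$ converges to it from every initial distribution.

For $0<\varepsilon<1$, every action pair has positive probability at every state. Play $(A,B)$, then $(B,A)$, then $(B,B)$, each for $H-L$ periods. This leads from any state to $z$, and a further $(B,B)$ leaves $z$ unchanged. So $\mu^\varepsilon$ is unique, and $\lambda(P^\varepsilon)^t\to\mu^\varepsilon$ for every $\lambda$.

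Since $z\in C$ and $C$ cannot be left, $\mu^\varepsilon$ is supported on $C$. Proposition 2 gives $\mu^\varepsilon(z)\ge1-K\varepsilon$, and both parts follow. □
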